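\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{\textbf{On convex Lyapunov functions and the planar Markus--Yamabe condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a $C^1$ vector field on the plane vanishes at the origin and that its Jacobian nowhere has an eigenvalue with positive real part. We show that if the origin is locally asymptotically stable, then the vector field has a global, smooth and convex Lyapunov function. When the Jacobian at the origin is Hurwitz, this function can be taken strongly convex. In particular, the stability provided by the planar Markus--Yamabe theorem always comes with a convex certificate. As a consequence, it persists when any number of copies of the system are coupled diffusively through nonnegative, time-varying scalar weights. In dimension three a convex Lyapunov function can fail to exist, even if the Jacobian is Hurwitz everywhere and the origin is globally asymptotically stable.
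\end{abstract}

\section{Introduction}
Since Lyapunov's thesis, stability has been studied in two ways: through \textit{eigenvalues} and through \textit{energy functions}. For linear systems the two agree, and the energy can be chosen convex. In this work we show that on the plane this remains true for nonlinear systems, provided the eigenvalues are inspected at every point. We first explain where the question comes from.

Jongeneel \& Schwan~\cite[Thm.~III.1]{JS} observed that if a vector field $F$ has a convex Lyapunov function, then the origin is globally asymptotically stable (GAS) along the whole straight-line homotopy
\begin{equation}\label{eq:H}
H(s,x)=sF(x)-(1-s)x,\qquad s\in[0,1].
\end{equation}
They used this to exhibit a GAS vector field on $\R^2$ without such a function~\cite[Ex.~III.3]{JS}. There is a classical family for which~\eqref{eq:H} preserves stability for a seemingly unrelated reason. If $DF(x)$ is Hurwitz for all $x$, then the same is true for each $H(s,\cdot)$, and on the plane this condition of Markus \& Yamabe~\cite{MY} implies that an equilibrium is GAS. These vector fields therefore satisfy the \textit{conclusion} of the theorem in~\cite{JS}. Do they satisfy its \textit{hypothesis}? This does not follow formally, since stability along~\eqref{eq:H} does not imply that a convex Lyapunov function exists (see Example~\ref{ex:AKP}).

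The question also matters for computation. Learned certificates are often convex by design~\cite{Amos,KM}, so one would like conditions on $F$ under which this costs nothing. Such conditions are known for linear differential inclusions~\cite{MP,AJ}, and for Jacobians that satisfy a common Lyapunov inequality, as in the criteria going back to Krasovskii, \textit{cf.}~\cite{Hartman}. A condition on eigenvalues alone supplies no common norm, because the eigenvectors are free to move with $x$. Outside such classes, prescribing the form of a Lyapunov function is restrictive already on the plane, see~\cite{AKP,LF} for polynomials and~\cite{Morse} for Morse functions.

A third motivation comes from networks. Convex certificates are known to survive diffusive coupling~\cite{Weinberger,AS}. The Markus--Yamabe theorem cannot be applied to the coupled system, as it is false beyond the plane~\cite{CEGHM}.

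We answer the question in the affirmative, and under a weaker spectral assumption. For a planar $C^1$ vector field whose Jacobian has its eigenvalues in the \textit{closed} left half-plane everywhere, local asymptotic stability of the origin is equivalent to the existence of a global, smooth, convex Lyapunov function (Theorem~\ref{thm:main}). To the best of our knowledge, this is new also when the Jacobian is Hurwitz everywhere. The proof is in the spirit of the flux arguments of Bendixson and Olech~\cite{Olech}. However, the boundary of a convex set need not follow trajectories, and the main new ingredient is a Lyapunov function on the space of \textit{lines}.

We first fix terminology and recall the planar theorem, which we use as an input. In Section~\ref{sec:lines} we study how the vector field crosses the supporting lines of a convex set. Section~\ref{sec:cvx} turns this into a Lyapunov function and examines the hypotheses. Consequences are collected in Section~\ref{sec:cont} and open questions in Section~\ref{sec:concl}.

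\medskip
\noindent\textit{\textbf{Notation:}} We write $\|\cdot\|$ for the Euclidean norm, $\B_r$ for the closed disk of radius $r$ about $0$, $[t]^+:=\max\{t,0\}$, $L_FV:=\ip{\nabla V}{F}$ and $\det(x,y):=x_1y_2-x_2y_1$. For $\theta\in\R$ let $n_\theta:=(\cos\theta,\sin\theta)$ and $e_\theta:=(-\sin\theta,\cos\theta)$, so that $n_\theta'=e_\theta$, $e_\theta'=-n_\theta$ and $\det(n_\theta,e_\theta)=1$. The line $\ell(\theta,h):=\{x:\ip{x}{n_\theta}=h\}$ is oriented by $e_\theta$, that is, $x$ \textit{precedes} $y$ on it when $\ip{x}{e_\theta}\le\ip{y}{e_\theta}$.

\subsection{Stability}
Consider $\dot x=F(x)$ with $F\in C^1(\R^n;\R^n)$ and $F(0)=0$. The origin is \textit{locally asymptotically stable} when it is Lyapunov stable and attracts a neighbourhood of itself. It is \textit{\textbf{GAS}} when that neighbourhood can be taken to be $\R^n$. As in~\cite{JS}, a \textit{\textbf{Lyapunov function}} is a function $V\in C^\infty(\R^n;\R_{\ge0})$ such that
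\begin{enumerate}[(V-i)]
\item $V$ vanishes at $0$ and nowhere else;
\item $L_FV<0$ on $\R^n\setminus\{0\}$;
\item $V(x)\to+\infty$ as $\|x\|\to+\infty$.
\end{enumerate}
Its existence implies that $0$ is GAS. For convex $V$, Property~(V-i) implies Property~(V-iii), since $V(x)\ge\|x\|\min_{\|y\|=1}V(y)$ for $\|x\|\ge1$.

\subsection{On the Markus--Yamabe condition}
We call $G\in C^1(\R^n;\R^n)$ a \textit{\textbf{Hurwitz field}} when $G(0)=0$ and, for every $x$, all eigenvalues of $DG(x)$ have negative real part. Olech~\cite{Olech} reduced the stability of planar Hurwitz fields to their injectivity, which was established some thirty years later.

\begin{theorem}[Planar Markus--Yamabe theorem (Fe\ss ler, Glutsyuk, Gutierrez)~\cite{Fessler,Glutsyuk,Gutierrez}]\label{thm:MY}
A Hurwitz field $G$ on $\R^2$ is injective, and $0$ is GAS under $\dot x=G(x)$.
\end{theorem}

Later work relaxed the hypothesis. Fernandes, Gutierrez \& Rabanal~\cite{FGR} treat fields that are merely differentiable. Within the $C^1$ class, Pires \& Rabanal~\cite{PR} ask for the Jacobian to be Hurwitz almost everywhere, and Sabatini~\cite{Sabatini} allows eigenvalues on the imaginary axis. These results describe the phase portrait and do not address convexity. We will work with the following properties.
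\begin{enumerate}[(F-i)]
\item $F\in C^1(\R^2;\R^2)$, $F(0)=0$ and no $DF(x)$ has an eigenvalue with positive real part, \textit{i.e.}, $\det DF\ge0$ and $\dv F\le0$ on $\R^2$;
\item $0$ is an isolated zero of $F$;
\item there is no neighbourhood of $0$ on which $\dv F$ vanishes identically.
\end{enumerate}
Planar Hurwitz fields have all three properties, and the spectral assumptions of~\cite{PR,Sabatini} imply the one in~(F-i).

\section{Geometric perspective on supporting lines and isoclines}\label{sec:lines}
Sublevel sets of a convex Lyapunov function are convex sets into which $F$ points. This section bounds the convex sets that do the opposite, in the sense that $F$ fails to point inward somewhere on each supporting line.

\subsection{Along the homotopy}
Let $F$ satisfy~(F-i). For $\lambda>0$ the map $F_\lambda:=F-\lambda\,\id$, which is a positive multiple of a member of~\eqref{eq:H}, is a Hurwitz field. It is injective by Theorem~\ref{thm:MY}, that is,
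\begin{equation}\label{eq:chord}
F(y)-F(x)\ne\lambda(y-x)\qquad\forall\,x\ne y,\ \lambda>0.
\end{equation}
For $R>0$ define
\[
Z_R(F):=\B_R\cup\{x:F(x)=\lambda(x-z)\text{ for some }\lambda>0,\ z\in\B_R\}.
\]
These sets increase with $R$. Also, $Z_R(F_\varepsilon)\subseteq Z_R(F)$ for $\varepsilon>0$, because $F_\varepsilon(x)=\lambda(x-z)$ reads $F(x)=(\lambda+\varepsilon)(x-\frac{\lambda}{\lambda+\varepsilon}z)$. The following facts are proved in the appendix.

\begin{lemma}[Surjectivity and boundedness]\label{lem:onto}
Let $F$ satisfy (F-i) and (F-ii). Then, $F_\lambda$ is a $C^1$ diffeomorphism onto $\R^2$ for every $\lambda>0$, the origin is the only zero of $F$, and $Z_R(F)$ is bounded for every $R>0$.
\end{lemma}

We will also use that any homeomorphism $G$ of $\R^2$ with $G(0)=0$ satisfies
\begin{equation}\label{eq:disk}
0<c\le\min_{\|x\|=r}\|G(x)\|\quad\Longrightarrow\quad G^{-1}(\B_c)\subseteq\B_r.
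\end{equation}
Indeed, the preimage of the open disk is connected, contains $0$ and misses the circle $\|x\|=r$.

\subsection{Exit points}
Let $h>0$. A point $x\in\ell(\theta,h)$ is an \textit{\textbf{exit point}} of this line, with respect to $F$, when $\ip{F(x)}{n_\theta}\ge0$. It is \textit{positive} when $\det(x,F(x))>0$ and \textit{negative} when $\det(x,F(x))<0$.

\begin{lemma}[Exit points are ordered]\label{lem:exit}
Let $F$ satisfy (F-i) and (F-ii) and let $\ell=\ell(\theta,h)$ with $h>0$.
\begin{enumerate}[(a)]
\item Every exit point of $\ell$ is positive or negative.
\item A negative exit point never precedes a positive one.
\item Every positive exit point $x$ precedes a point $y\in\ell$ with $F(y)\in\R_{>0}\,e_\theta$ and $y\in Z_{h+t}(F)$, where $t:=[-\ip{x}{e_\theta}]^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the subscript $\theta$.

(a) Otherwise, $F(x)=\lambda x$ with $\lambda h=\ip{F(x)}{n}\ge0$. The case $\lambda>0$ contradicts~\eqref{eq:chord} and the case $\lambda=0$ contradicts Lemma~\ref{lem:onto}.

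It follows that the sign is constant on any segment of exit points. Moreover, if $y\in\ell$ and $F(y)=\rho e$, then $\det(y,F(y))=h\rho$, so $y$ has the sign of $\rho$.

(b) Let a negative exit point $x_-$ precede a positive exit point $x_+$. Some point $w$ between them is not an exit point. Move from $x_\pm$ towards $w$ until $\ip{F}{n}$ first vanishes, say at $y_\pm$. Then, $F(y_+)$, $-F(y_-)$ and $y_+-y_-$ are positive multiples of $e$, contradicting~\eqref{eq:chord}.

(c) Let $y=hn+\tau e$ be a positive exit point with $\tau>0$ and write $F(y)=pn+qe$. We have $p\ge0$ and $hq-\tau p>0$. Hence, $q>0$ and
\[
F(y)=\frac q\tau\Big(y-\big(h-\frac{\tau p}{q}\big)n\Big),\qquad 0<h-\frac{\tau p}{q}\le h,
\]
so that $y\in Z_h(F)$. The positive exit points form a closed set by~(a), and $Z_h(F)$ is bounded. Thus there is a last positive exit point $y$. It satisfies $\ip{F(y)}{n}=0$, as otherwise all nearby points of $\ell$ would be positive exit points. Therefore, $F(y)\in\R_{>0}\,e$. If $\ip{y}{e}>0$ then $y\in Z_h(F)$, and otherwise $\|y\|\le h+t$.
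\end{proof}

\subsection{A Lyapunov function on the space of lines}
In this subsection, $G$ is a Hurwitz field that maps $\R^2$ onto itself and $X:=G^{-1}$. Exit points are taken with respect to $G$. The curve $\rho\mapsto X(\rho e_\theta)$, $\rho\ge0$, is the \textit{isocline} on which $G$ points in the direction $e_\theta$, parametrized by the speed $\|G\|$. Write
\[
X(\rho e_\theta)=a(\theta,\rho)\,n_\theta+b(\theta,\rho)\,e_\theta
\]
and define, for $h\ge0$,
\begin{equation}\label{eq:Psi}
m(\theta,\rho):=\max_{0\le t\le\rho}a(\theta,t),\qquad
\Psi(\theta,h):=\int_0^\infty[h-m(\theta,\rho)]^+\dd\rho\in[0,+\infty].
\end{equation}
To get a feeling for $\Psi$, consider the limiting case in which $G$ circulates counterclockwise along the level sets of a convex Hamiltonian vanishing at $0$. There, $\Psi(\theta,h)$ is the minimum of the Hamiltonian over $\ell(\theta,h)$.

Two bounds are immediate. If $c$ and $r$ are as in~\eqref{eq:disk}, then $m\le r$ for $\rho\le c$, so
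\begin{equation}\label{eq:lower}
\Psi(\theta,h)\ge c\,(h-r).
\end{equation}
If $y\in\ell(\theta,h)$ satisfies $G(y)\in\R_{>0}\,e_\theta$, then $m\ge h$ for $\rho\ge\|G(y)\|$, so
\begin{equation}\label{eq:upper}
\Psi(\theta,h)\le\Psi(\theta,\tilde h)+\|G(y)\|\,[h-\tilde h]^+\qquad\forall\,\tilde h\ge0.
\end{equation}
Note that $\Psi(\theta,0)=0$, as $m\ge0$. The next result says that $\Psi$ does not increase when a line is rotated counterclockwise about a positive exit point, and it quantifies the loss.

\begin{proposition}[Rotating a line about an exit point]\label{prop:rotate}
Let $c$ and $r$ be as in~\eqref{eq:disk} and let $\Lambda$ be a Lipschitz constant of $G$ on $\B_{2r}$. There is a bounded, measurable, $2\pi$-periodic function $\omega$ with
\begin{equation}\label{eq:omega}
\int_0^{2\pi}\omega(\theta)\dd\theta=\frac1{3r\Lambda}\int_{\B_r}[c-\|G(x)\|]^+\,|\dv G(x)|\dd x
\end{equation}
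such that the following holds. Let $x\in\R^2$ and $h(\theta):=\ip{x}{n_\theta}$. Suppose that for all $\theta$ in a compact interval $I$ we have $h(\theta)>0$ and $x$ is a positive exit point of $\ell(\theta,h(\theta))$. Then, $\psi(\theta):=\Psi(\theta,h(\theta))$ is Lipschitz on $I$ and $\psi'\le0$ almost everywhere. If $h>r$ on $I$, then also $\psi'\le-\omega$ almost everywhere.
\end{proposition}
\begin{proof}
\textit{Step 1: three properties of isoclines.} We suppress $\theta$ where possible. The matrix $A:=DX(\rho e)$ is Hurwitz, being the inverse of a Hurwitz matrix. Differentiation gives
\[
\partial_\rho a=\ip{n}{Ae},\qquad\partial_\rho b=\ip{e}{Ae},\qquad\partial_\theta a=b-\rho\ip{n}{An}.
\]
Consequently,
\begin{equation}\label{eq:P1}
\partial_\theta a-\partial_\rho(\rho b)=-\rho\operatorname{tr}A\ge0.
\end{equation}
If $\partial_\rho a=0$, then $A$ is triangular in the basis $(n,e)$. In that case $\ip{n}{An}$ is an eigenvalue of $A$ and thus negative. Hence,
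\begin{equation}\label{eq:P2}
\partial_\theta a(\rho)\ge b(\rho)\quad\text{if }\rho=0\text{ or }\partial_\rho a(\rho)=0.
\end{equation}
Finally, if $\rho<\tilde\rho$ and $a(\rho)=a(\tilde\rho)$, then $X(\tilde\rho e)-X(\rho e)$ is a nonzero multiple of $e$. The multiple is negative by~\eqref{eq:chord} applied to $G$, so that
\begin{equation}\label{eq:P3}
b(\rho)-b(\tilde\rho)=\|X(\tilde\rho e)-X(\rho e)\|>0.
\end{equation}

\textit{Step 2: the derivative of $\psi$.} For $\theta\in I$, let $y$ be the point provided by Lemma~\ref{lem:exit}(c). It lies in $Z_{2\|x\|}(G)$, so $\|G(y)\|$ is bounded uniformly in $\theta$ and the integral defining $\psi$ can be restricted to a fixed bounded interval. The function $m(\theta,\rho)=\max_{0\le t\le1}a(\theta,t\rho)$ is locally Lipschitz. Hence, $\psi$ is Lipschitz.

Fix an interior point $\theta$ of $I$ at which $\psi$ is differentiable and $\partial_\theta m(\theta,\rho)$ exists for almost all $\rho$. By Fubini's theorem, almost every $\theta$ qualifies. Whenever $\partial_\theta m(\rho)$ exists,
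\begin{equation}\label{eq:env}
\partial_\theta m(\rho)=\partial_\theta a(t)\quad\text{for every maximizer $t$ of $a$ on }[0,\rho],
\end{equation}
because $m(\cdot,\rho)-a(\cdot,t)$ is nonnegative and vanishes at $\theta$.

Let $\rho_1>0$ be the smallest $\rho$ with $a(\rho)=h$. It exists since $a(\|G(y)\|)=h$. By~\eqref{eq:P3},
\[
b(\rho_1)\ge\ip{y}{e}\ge\ip{x}{e}=h'.
\]
Now consider the right derivative of $[h-m(\rho)]^+$ with respect to $\theta$. For almost all $\rho<\rho_1$ it equals $h'-\partial_\theta m(\rho)$. For almost all $\rho>\rho_1$ it vanishes. This is clear if $m(\rho)>h$. If $m(\rho)=h$, then $\rho_1$ is an interior maximizer of $a$ on $[0,\rho]$, and~\eqref{eq:P2} and~\eqref{eq:env} give $\partial_\theta m(\rho)\ge b(\rho_1)\ge h'$. By dominated convergence,
\begin{equation}\label{eq:dpsi}
\psi'\le\rho_1b(\rho_1)-\int_0^{\rho_1}\partial_\theta m(t)\dd t.
\end{equation}

\textit{Step 3: the sign.} The set $E:=\{\rho\in[0,\rho_1]:a(\rho)=m(\rho)\}$ is closed and contains $0$ and $\rho_1$. We call the components $(\rho_-,\rho_+)$ of $[0,\rho_1]\setminus E$ \textit{gaps}. On a gap, $m$ is constant and equal to $a(\rho_-)=a(\rho_+)$. Thus $\rho_-$ maximizes $a$ on $[0,\rho_+]$, and~\eqref{eq:P2} applies at $\rho_-$. For $\rho\in[0,\rho_1]$ put
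\[
\rho^*:=\max(E\cap[0,\rho]),\qquad\Phi(\rho):=\int_0^\rho\partial_\theta m(t)\dd t-\rho\,b(\rho^*),
\]
so that~\eqref{eq:dpsi} reads $\psi'\le-\Phi(\rho_1)$. For $\rho\in E$, write $\rho b(\rho)=\int_0^\rho\partial_t(tb)\dd t$ and split both integrals over $E$ and the gaps. Using~\eqref{eq:env}, we find
\begin{align*}
\Phi(\rho)={}&\int_{E\cap[0,\rho]}\big(\partial_\theta a-\partial_t(tb)\big)\dd t\\
&+\sum_{\text{gaps in }[0,\rho]}\Big((\rho_+-\rho_-)\big(\partial_\theta a(\rho_-)-b(\rho_-)\big)+\rho_+\big(b(\rho_-)-b(\rho_+)\big)\Big).
\end{align*}
The three kinds of terms are nonnegative by~\eqref{eq:P1},~\eqref{eq:P2} and~\eqref{eq:P3}, respectively. For $\rho$ inside a gap,
\[
\Phi(\rho)=\Phi(\rho_-)+(\rho-\rho_-)\big(\partial_\theta a(\rho_-)-b(\rho_-)\big)\le\Phi(\rho_+).
\]
Therefore,
\begin{equation}\label{eq:Phi}
\Phi(\rho_1)\ge\Phi(\rho)\quad\forall\rho\in[0,\rho_1],\qquad
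\Phi(\rho_1)\ge\sum_{\text{gaps}}\rho_+\|X(\rho_+e)-X(\rho_-e)\|\ge0.
\end{equation}
In particular, $\psi'\le0$.

\textit{Step 4: the rate.} Let $h>r$. Then, $\rho_1>c$ by~\eqref{eq:disk}. Note also that $c\le\Lambda r$. Every gap with $\rho_-<c$ satisfies
\[
\Lambda\|X(\rho_+e)-X(\rho_-e)\|\ge\min\{\rho_+,c\}-\rho_-.
\]
Indeed, $X(\rho_-e)\in\B_r$. If $X(\rho_+e)\in\B_{2r}$, the inequality follows from the Lipschitz bound on $G$, and otherwise the left side is at least $\Lambda r\ge c$. By the second part of~\eqref{eq:Phi},
\[
\int_{[0,c]\setminus E}\rho\dd\rho\le\Lambda\Phi(\rho_1).
\]
On $[0,c]$, the difference $|b(\rho^*)-b(\rho)|$ is at most $2r$ and it vanishes on $E$. Put $Q(\theta):=\int_0^c(c-\rho)\,m(\theta,\rho)\dd\rho$. Integrating the first part of~\eqref{eq:Phi} over $[0,c]$ gives
\[
c\,\Phi(\rho_1)\ge Q'-\int_0^c\rho\,b(\rho^*)\dd\rho\ge Q'-\int_0^c\rho\,b(\rho)\dd\rho-2r\Lambda\Phi(\rho_1).
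\]
Hence, $\psi'\le-\Phi(\rho_1)\le-\omega$ for
\[
\omega(\theta):=\frac1{3r\Lambda}\Big(Q'(\theta)-\int_0^c\rho\,b(\theta,\rho)\dd\rho\Big),
\]
which does not depend on $x$.

It remains to verify~\eqref{eq:omega}. As $Q$ is Lipschitz and periodic, $Q'$ has mean zero. Since $\operatorname{tr}(A^{-1})=\operatorname{tr}A/\det A$ for $2\times2$ matrices, the divergence theorem and the substitution $v=G(x)$ give
\[
\int_0^{2\pi}\rho\,b(\theta,\rho)\dd\theta=\int_{\B_\rho}\dv X\dd v=\int_{\{\|G\|\le\rho\}}\dv G\dd x.
\]
Integrate over $\rho\in[0,c]$ and use~\eqref{eq:disk}.
\end{proof}

\subsection{A Bendixson criterion for convex sets}
We return to $F$, which need be neither injective nor surjective. We will apply Proposition~\ref{prop:rotate} to $F_\varepsilon$, with estimates that are uniform as $\varepsilon\to0$. Put
\begin{gather*}
c(r):=\tfrac12\min_{\|x\|=r}\|F(x)\|,\qquad\mu(R):=\sup_{x\in Z_R(F)}\|F(x)\|,\\
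M(R):=\max\Big\{R,\ \inf_{r>0}\Big(r+\frac{2R\,\mu(2R)}{c(r)}\Big)\Big\}.
\end{gather*}
By Lemma~\ref{lem:onto}, $c(r)>0$ and $M(R)<+\infty$. As $\mu$ is nondecreasing, $M(R)\to0$ for $R\to0$.

\begin{proposition}[Convex sets with exit points on all sides]\label{prop:bound}
Let $F$ satisfy (F-i)--(F-iii), let $R>0$ and let $K\supseteq\B_R$ be compact and convex. Suppose that every supporting line of $K$ at distance greater than $R$ from $0$ has an exit point that belongs to $K$. Then, $K\subseteq\B_{M(R)}$.
\end{proposition}
\begin{proof}
Let $k(\theta):=\max_{x\in K}\ip{x}{n_\theta}\ge R$ and let $K_\theta:=K\cap\ell(\theta,k(\theta))$ be the corresponding face. Fix $\beta$ with $k(\beta)>R$. We have to show that $k(\beta)\le M(R)$. Reflecting the plane changes neither the hypotheses nor $M$, and it swaps the signs of exit points. Hence, we may assume that $K_\beta$ contains a positive exit point. Let $\alpha$ be the largest $\theta<\beta$ with $k(\theta)=R$, and let $\alpha:=\beta-2\pi$ if there is none. In both cases, $\beta-\alpha\le2\pi$.

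\textit{Step 1: for all $\theta\in[\alpha,\beta]$, the face $K_\theta$ contains a positive exit point.} Let $z_j\in K_{\theta+\delta_j}$ with $0\ne\delta_j\to0$ and $z_j\to z$. Then, $z\in K_\theta$. For any $x\in K_\theta$ we have $\ip{z_j-x}{n_{\theta+\delta_j}}\ge0\ge\ip{z_j-x}{n_\theta}$, and so $\sin(\delta_j)\ip{z_j-x}{e_\theta}\ge0$ for large $j$. Thus $z$ is the first point of $K_\theta$ if all $\delta_j<0$, and the last point if all $\delta_j>0$. Moreover, by Lemma~\ref{lem:exit}(a), if the $z_j$ are exit points of one sign, then $z$ is an exit point of that sign.

The set $\Theta$ of angles whose face contains a positive exit point is therefore closed. Suppose that $\theta\in\Theta\cap(\alpha,\beta]$ is approached from the left by angles outside $\Theta$. Their faces contain negative exit points, so the first point of $K_\theta$ is a negative exit point. This contradicts Lemma~\ref{lem:exit}(b). As $\beta\in\Theta$, it follows that $[\alpha,\beta]\subseteq\Theta$. Approaching $\alpha$ from the right, we also see that the last point of $K_\alpha$ is a positive exit point.

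\textit{Step 2: an inscribed polygon.} Choose $S$ with $K\subseteq\B_S$, and an integer $\nu$ so large that $\Delta:=(\beta-\alpha)/\nu$ satisfies $4S\Delta\le R$. Put $\theta_i:=\alpha+i\Delta$. For $i=0,\dots,\nu$, pick a positive exit point $x_i\in K_{\theta_i}$. We take $x_0$ to be the last point of $K_\alpha$, and $x_\nu=x_0$ if $\beta-\alpha=2\pi$. These points run counterclockwise along $\partial K$, at most once around, so
\[
\textstyle\sum_{i<\nu}\|x_{i+1}-x_i\|\le2\pi S.
\]
For $\theta\in[\theta_i,\theta_{i+2}]$ we have $\ip{x_i}{n_\theta}\ge R-2S\Delta\ge R/2$ and
\[
\frac{\mathrm d}{\mathrm d\theta}\,\frac{\ip{F(x_i)}{n_\theta}}{\ip{x_i}{n_\theta}}=\frac{\det(x_i,F(x_i))}{\ip{x_i}{n_\theta}^2}>0.
\]
The differentiated quotient is nonnegative at $\theta_i$. Hence, for all sufficiently small $\varepsilon\in(0,1]$ and all $i$, it is at least $\varepsilon$ on $[\theta_{i+1},\theta_{i+2}]$. On that interval, $x_i$ is then a positive exit point of $\ell(\theta,\ip{x_i}{n_\theta})$ with respect to $G:=F_\varepsilon$.

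By Lemma~\ref{lem:onto}, $G$ is a surjective Hurwitz field. Let $\Psi$ be its function~\eqref{eq:Psi}. Fix $r>0$ and put $c:=c(r)$, so that~\eqref{eq:disk} applies for small $\varepsilon$. Let $\Lambda$ be a Lipschitz constant of $G$ on $\B_{2r}$ and let $N$ bound $\|G\|$ on $Z_{2S}(F)\supseteq Z_{2S}(G)$. We choose both independently of $\varepsilon$ and $\Delta$. Define
\[
u_i:=\Psi\big(\theta_{i+1},\ip{x_i}{n_{\theta_{i+1}}}\big),\qquad i=0,\dots,\nu.
\]
To pass from $u_i$ to $u_{i+1}$, first rotate the line about $x_i$ from $\theta_{i+1}$ to $\theta_{i+2}$, and then translate it to $x_{i+1}$. Proposition~\ref{prop:rotate} covers the rotation. By Lemma~\ref{lem:exit}(c) and~\eqref{eq:upper}, the translation increases $\Psi$ by at most
\[
N\,[\ip{x_{i+1}-x_i}{n_{\theta_{i+2}}}]^+\le2N\Delta\,\|x_{i+1}-x_i\|,
\]
where we used that $\ip{x_{i+1}-x_i}{n_{\theta_i}}\le0$. All $u_i$ are finite, and summing over $i$ yields
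\begin{align}
u_\nu&\le u_0+4\pi SN\Delta,\label{eq:chain1}\\
u_\nu&\le u_0+4\pi SN\Delta-\int_{\alpha+\Delta}^{\beta+\Delta}\omega\dd\theta\qquad\text{if }r<R/2.\label{eq:chain2}
\end{align}

\textit{Step 3: $k(\alpha)=R$.} Otherwise, $\beta-\alpha=2\pi$ and $u_\nu=u_0$. Take $r<R/2$ and combine~\eqref{eq:chain2} with~\eqref{eq:omega}. Letting first $\varepsilon\to0$ and then $\Delta\to0$, we obtain
\[
\int_{\B_r}[c-\|F(x)\|]^+\,|\dv F(x)|\dd x=0.
\]
Thus $\dv F$ vanishes near $0$, contradicting~(F-iii).

\textit{Step 4: the bound.} Now let $r>0$ be arbitrary. As $Rn_\alpha\in K_\alpha$ and $x_0$ is the last point of this face, $\ip{x_0}{e_\alpha}\ge0$. Hence, $\ip{x_0}{n_{\theta_1}}\le R+S\Delta$ and $\ip{x_0}{e_{\theta_1}}\ge-S\Delta$. Lemma~\ref{lem:exit}(c) and~\eqref{eq:upper} with $\tilde h=0$ give
\[
u_0\le2R\sup_{y\in Z_{2R}(F)}\|F_\varepsilon(y)\|.
\]
On the other hand, $u_\nu\ge c(r)(k(\beta)-S\Delta-r)$ by~\eqref{eq:lower}. Insert both bounds in~\eqref{eq:chain1}, let $\varepsilon\to0$ and then $\Delta\to0$. This gives $k(\beta)\le r+2R\mu(2R)/c(r)$, as required.
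\end{proof}

\section{On convexity}\label{sec:cvx}
By Proposition~\ref{prop:bound}, a compact convex set that contains $\B_R$ and is not contained in $\B_{M(R)}$ has a face, away from $\B_R$, across which $F$ points strictly inward. We can cut off a thin cap there and repeat. Each cut will contribute one term to a Lyapunov function.

\subsection{Convex Lyapunov functions}
Fix a convex $\sigma\in C^\infty(\R;\R_{\ge0})$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma'>0$ on $(0,+\infty)$. By a \textit{ridge} we mean a function $x\mapsto\gamma\,\sigma(\ip{p}{x}-d)$ with $\|p\|=1$ and $\gamma,d>0$. Ridges are smooth, convex and nonnegative.

\begin{theorem}[Convex Lyapunov functions from eigenvalues]\label{thm:main}
Let $F\in C^1(\R^2;\R^2)$ with $F(0)=0$, and suppose that no $DF(x)$ has an eigenvalue with positive real part. Then, the following are equivalent:
\begin{enumerate}[(i)]
\item $0$ is locally asymptotically stable;
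\item $0$ is an isolated zero of $F$ and has no neighbourhood on which $\dv F$ vanishes identically;
\item $F$ has a convex $C^\infty$ Lyapunov function on $\R^2$;
\item $0$ is GAS.
\end{enumerate}
If $DF(0)$ is Hurwitz, in particular if $F$ is a Hurwitz field, these statements hold and there is a strongly convex Lyapunov function of the form
\begin{equation}\label{eq:form}
V(x)=\ip{Px}{x}+\sum_i\gamma_i\,\sigma(\ip{p_i}{x}-d_i),
\end{equation}
where $P\succ0$ and the sum is a locally finite sum of ridges.
\end{theorem}

In the proof, outer terms receive much larger weights than inner ones. This device is familiar from the convexification of functions with convex sublevel sets, \textit{cf.}~Fenchel~\cite{Fenchel}.

\begin{proof}
The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(i) are standard. If (i) holds, then $0$ is an isolated zero and the flow shrinks a small disk to $0$. The flow then cannot preserve area near $0$, which gives (ii). We now assume (ii), so that (F-i)--(F-iii) hold, and prove (iii).

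\textit{Step 1: annuli.} We claim that for $0<R<S$ there is a finite sum of ridges $W_{R,S}$ such that
\begin{equation}\label{eq:annulus}
\begin{gathered}
W_{R,S}=0\text{ on }\B_R,\qquad L_FW_{R,S}\le0\text{ on }\B_S,\\
L_FW_{R,S}(x)<0\text{ for }2M(R)\le\|x\|\le S.
\end{gathered}
\end{equation}
Let $\mathcal W$ be the set of finite, possibly empty, sums of ridges $W$ that vanish on $\B_R$ and satisfy $L_FW<0$ on $\B_S\cap\{W>0\}$. Since $\nabla W=0$ wherever $W=0$, every $W\in\mathcal W$ has $L_FW\le0$ on $\B_S$, and $\mathcal W$ is closed under addition. The set
\[
K:=\{x\in\B_S:W(x)=0\ \ \forall\,W\in\mathcal W\}
\]
is compact, convex and contains $\B_R$. For any compact $C\subseteq\B_S\setminus K$, a finite subcover yields a $W\in\mathcal W$ with $L_FW<0$ on $C$. Hence, it suffices to show that $K\subseteq\B_{M(R)}$.

Suppose not. By Proposition~\ref{prop:bound}, there is a unit vector $p$ such that $k:=\max_{x\in K}\ip{p}{x}>R$ and $\ip{p}{F}<0$ on the corresponding face of $K$. By compactness, $\ip{p}{F}<0$ on the cap $\{x\in K:\ip{p}{x}\ge d\}$ for some $d\in(R,k)$. The compact set
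\[
C:=\{x\in\B_S:\ip{p}{x}\ge d,\ \ip{p}{F(x)}\ge0\}
\]
is then disjoint from $K$. Pick $W\in\mathcal W$ with $L_FW<0$ on $C$, and put $\widetilde W(x):=W(x)+\gamma\sigma(\ip{p}{x}-d)$. For small $\gamma>0$ we still have $L_F\widetilde W<0$ on $C$. At any point of $\B_S\setminus C$, the new ridge either vanishes together with its gradient or has a negative Lie derivative. Hence, $\widetilde W\in\mathcal W$. However, $\widetilde W$ is positive on a face of $K$, which contradicts the definition of $K$.

\textit{Step 2: near the origin.} We construct a smooth convex $V_0\ge0$ and a radius $S_0>0$ such that $V_0(0)=0$ and $L_FV_0<0$ on $\B_{S_0}\setminus\{0\}$. If $DF(0)$ is Hurwitz, take a quadratic Lyapunov function $V_0(x)=\ip{Px}{x}$ of the linearization and $S_0$ small. Otherwise, take $S_0:=1$ and
\[
V_0:=\textstyle\sum_{j\ge2}\eta_jW_{1/j,1},
\]
with $\eta_j>0$ so small that the $j$-th term has $C^j$ norm at most $2^{-j}$ on $\B_j$. The series converges locally uniformly with all its derivatives. Since $M(1/j)\to0$, the required inequality follows from~\eqref{eq:annulus}.

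\textit{Step 3: towards infinity.} Choose $R_1>0$ with $2M(R_1)\le S_0$ and put $R_j:=jR_1$. Choose $S_0<S_1<S_2<\cdots$ with $S_j>R_j$ and $S_j\ge2M(R_{j+1})$ for $j\ge1$. Define recursively
\[
V_j:=V_{j-1}+\kappa_jW_{R_j,S_j},\qquad\kappa_j>0.
\]
Suppose that $L_FV_{j-1}<0$ on $\B_{S_{j-1}}\setminus\{0\}$. By~\eqref{eq:annulus}, the same holds for $V_j$. Moreover, $L_FW_{R_j,S_j}<0$ on the compact annulus $S_{j-1}\le\|x\|\le S_j$. Taking $\kappa_j$ large, we get $L_FV_j<0$ on $\B_{S_j}\setminus\{0\}$.

As $R_j\to+\infty$, the sequence $(V_j)$ is eventually constant on each disk. Its limit $V$ is therefore smooth, convex and nonnegative, vanishes at $0$ and satisfies~(V-ii). It has no other zero, since $\nabla V$ would vanish there. Thus (V-i) holds, and with it (V-iii).

Finally, if $DF(0)$ is Hurwitz, then (i) holds by linearization and the function just constructed is of the form~\eqref{eq:form}.
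\end{proof}

On any bounded set,~\eqref{eq:form} is a quadratic plus an input-convex network with a single hidden layer, \textit{cf.}~\cite{Amos,KM}.

\begin{example}[Damped Hamiltonian systems]
Let $U\in C^2(\R^2;\R)$ with $\nabla U(0)=0$ and consider
\[
\dot x_1=-x_1-\partial_2U(x),\qquad\dot x_2=-x_2+\partial_1U(x).
\]
The Jacobian has trace $-2$ and determinant $1+\det\nabla^2U$. Hence, there is a strongly convex Lyapunov function as soon as $\det\nabla^2U>-1$ everywhere. No bound on $\|\nabla^2U\|$ is needed, and $U$ need be neither convex nor concave.
\end{example}

\subsection{On the hypotheses}
The next three examples rest on the inequality
\begin{equation}\label{eq:cvx}
\ip{\nabla V(x)}{x-z}\ge V(x)-V(z),
\end{equation}
valid for convex $V$. It is used in~\cite{JS} with $z=0$, and we use it at other points $z$.

\begin{example}[Stability along the homotopy is not enough]\label{ex:AKP}
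For the vector field $F(x)=(-x_1+x_1x_2,-x_2)$ of Ahmadi, Krstic \& Parrilo~\cite{AKP}, the test in~\cite[Rem.~III.6]{JS} is inconclusive. In fact, $0$ is GAS under $H(s,x)=(-x_1+sx_1x_2,-x_2)$ for every $s\in[0,1]$, since $x_2$ decays exponentially. However, $F(t,2)=(t,2)-(0,4)$ for all $t$. By~\eqref{eq:cvx} and (V-ii), a convex Lyapunov function would satisfy $V(t,2)<V(0,4)$ for all $t$, contradicting~(V-iii). Hence, none exists.
\end{example}

\begin{example}[Arbitrarily fast growth]
Let $\phi\in C^\infty(\R;\R)$ with $\phi(0)=0$. The Hurwitz field $F(x)=(-x_1+2\phi(x_2),-x_2)$ satisfies $F(\phi(t),t)=(\phi(t),t)-(0,2t)$. Thus every convex Lyapunov function obeys
\[
V(0,2t)>V(\phi(t),t)\ge|\phi(t)|\min_{\|y\|=1}V(y)\qquad\forall\,t\ge1.
\]
As $\phi$ is arbitrary, no growth bound can be added to Theorem~\ref{thm:main}. In particular, the convex function there cannot always be a polynomial.
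\end{example}

Theorem~\ref{thm:main} is false on $\R^3$, if only because Hurwitz fields there can have unbounded trajectories~\cite{CEGHM}. A modification of the example in~\cite{CEGHM} shows that assuming stability does not repair it.

\begin{example}[Dimension three]\label{ex:three}
Consider
\[
F(x)=-x+(x_1+x_2x_3)\,(x_3^2,\,-x_3,\,0).
\]
The Jacobian of the second term has a zero last row, and its upper left block $(x_3^2,-x_3)^{\mathsf T}(1,x_3)$ is nilpotent. Hence, all eigenvalues of $DF(x)$ equal $-1$. Along any solution of $\dot x=H(s,x)$ we have $x_3(t)=e^{-t}x_3(0)$, and Gr\"onwall's inequality gives
\[
\|(x_1,x_2)(t)\|\le\exp\Big(-t+\int_0^\infty|x_3|(1+x_3^2)\dd\tau\Big)\|(x_1,x_2)(0)\|.
\]
Thus $0$ is GAS for every $s\in[0,1]$. Now put $y_\pm:=(4\xi,\mp\xi,\pm2)$ and $z_\pm:=(0,0,\pm8)$ for $\xi\in\R$. One computes
\[
F(y_\pm)=(4\xi,\mp3\xi,\mp2)=(y_\pm-y_\mp)+(y_\pm-z_\pm).
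\]
A convex Lyapunov function would satisfy $0>L_FV(y_\pm)\ge2V(y_\pm)-V(y_\mp)-V(z_\pm)$. Adding the two inequalities gives $V(y_+)+V(y_-)<V(z_+)+V(z_-)$ for all $\xi$, contradicting~(V-iii). Appending equations $\dot x_i=-x_i$ yields an example in every dimension $n\ge3$.
\end{example}

\section{On continuation and coupling}\label{sec:cont}
For a planar Hurwitz field, Theorem~\ref{thm:MY} gives stability along~\eqref{eq:H} for each \textit{frozen} value of $s$. Theorem~\ref{thm:main}, combined with the argument in~\cite{JS}, gives one Lyapunov function for the entire homotopy, since~\eqref{eq:cvx} implies
\[
\ip{\nabla V(x)}{H(s,x)}\le\max\{L_FV(x),-V(x)\}\qquad\forall\,s\in[0,1].
\]
Hence, $s$ may vary measurably in time, and the origin is GAS under arbitrary switching between $F$ and $-\id$.

The vector field $-\id$ pulls the state towards the origin. Convexity also allows the state to be pulled towards other copies of the system. For $q\in\mathbb N$, consider
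\begin{equation}\label{eq:net}
\dot x_i=F(x_i)-\lambda_i(t)x_i+\sum_{j=1}^qw_{ij}(t)(x_j-x_i),\qquad x_i\in\R^2,\quad i=1,\dots,q,
\end{equation}
where the scalars $\lambda_i,w_{ij}\ge0$ are locally integrable functions of time. We assume neither symmetry nor connectedness.

\begin{corollary}[Networks of planar systems]
Let $F$ satisfy (F-i) and let $0$ be locally asymptotically stable under $F$, \textit{e.g.}, let $F$ be a planar Hurwitz field. Then, the origin of~\eqref{eq:net} is GAS. In the norm $\max_i\|x_i\|$, the bounds on overshoot and convergence time can be chosen independently of $q$, $\lambda_i$ and $w_{ij}$.
\end{corollary}
\begin{proof}
Once Theorem~\ref{thm:main} provides a convex Lyapunov function $V$, this is the usual maximum principle, \textit{cf.}~\cite{Weinberger}. The function $v(t):=\max_iV(x_i(t))$ is locally absolutely continuous. For almost every $t$, its derivative is that of $V(x_i(t))$ for a maximizing index $i$. For such an index,~\eqref{eq:cvx} gives $\ip{\nabla V(x_i)}{x_j-x_i}\le0$ and $\ip{\nabla V(x_i)}{-x_i}\le0$. Hence,
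\[
\dot v\le\max\{L_FV(x):V(x)=v\}.
\]
Thus $v$ is nonincreasing and solutions exist for all future times. For $0<v_0<v_1$, the time that $v$ spends in $[v_0,v_1]$ is at most $(v_1-v_0)/\min\{|L_FV(x)|:v_0\le V(x)\le v_1\}$. These bounds involve only $F$ and $V$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}
For planar $C^1$ vector fields whose Jacobian never has an eigenvalue with positive real part, we showed that a locally asymptotically stable equilibrium has a global, smooth, convex Lyapunov function. For this class, the stability of the straight-line homotopy to $-\id$ is therefore always explained by convexity. We mention two questions that we have not resolved.

\subsection{Compact convex attractors}
Property~(F-iii) entered only in Step~3 of Proposition~\ref{prop:bound}. When it fails, the flow preserves area near $0$. If (F-i) and (F-ii) hold and $\dv F\not\equiv0$, we expect a compact convex attractor with a convex Lyapunov function, which is the setting of~\cite[Sec.~III-B]{JS}.

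\subsection{The number of ridges}
The function $M$ is explicit, but the ridges in Theorem~\ref{thm:main} come from a compactness argument. For applications in learning, one would like to bound their number on a given disk in terms of a spectral margin and the regularity of $F$.

\section{Appendix}
Here we prove Lemma~\ref{lem:onto}. Comparing a planar map with its shifts $F-\lambda\,\id$ is a familiar tool in questions of injectivity, \textit{e.g.}, see~\cite{FGR}.

\subsection{Surjectivity}
By Theorem~\ref{thm:MY}, the map $(\lambda,x)\mapsto(\lambda,F_\lambda(x))$ is an injective local diffeomorphism on $\R_{>0}\times\R^2$, and hence a homeomorphism onto its image. Fix $\lambda>0$ and suppose that the open connected set $\Omega:=F_\lambda(\R^2)$ has a boundary point $w$. Choose $x_j$ with $F_\lambda(x_j)\to w$. As $w\notin\Omega$, we have $\|x_j\|\to+\infty$, and we may assume that $x_j/\|x_j\|\to u$. For $t\in\R$ put $\lambda_j:=\lambda-t/\|x_j\|$. Then,
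\[
(\lambda_j,F_{\lambda_j}(x_j))\to(\lambda,w+tu).
\]
If $w+tu$ belonged to $\Omega$, the sequence $(x_j)$ would converge. Hence, $\Omega$ misses the line $w+\R u$ and lies on one side of it. For a suitable unit vector $p$ we therefore have
\[
\ip{p}{F_{\lambda/2}(x)}=\ip{p}{F_\lambda(x)}+\tfrac\lambda2\ip{p}{x}>\ip{p}{w}+\tfrac\lambda2\ip{p}{x}\qquad\forall\,x\in\R^2.
\]
For large $d$, the half-plane $\{\ip{p}{x}\ge d\}$ is then forward invariant under the Hurwitz field $F_{\lambda/2}$. This contradicts Theorem~\ref{thm:MY}. Thus $\Omega=\R^2$ and $F_\lambda$ is a diffeomorphism.

\subsection{Zeros and boundedness}
By (F-ii), there is an $r>0$ such that $0$ is the only zero of $F$ in $\B_r$. Let $R>0$ and put $c_0:=\min_{\|x\|=r}\|F(x)\|$ and $\lambda_0:=c_0/(R+r)$. Suppose that $F(x)=\lambda(x-z)$ with $\lambda>0$ and $z\in\B_R$.

If $\lambda\le\lambda_0$, then
\[
\|F_\lambda(x)\|\le\lambda R\le c_0-\lambda r\le\min_{\|y\|=r}\|F_\lambda(y)\|,
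\]
so $x\in\B_r$ by~\eqref{eq:disk}. This applies to any zero $x$ of $F$, by taking $R\ge\|x\|$, $z=x$ and $\lambda=\lambda_0$. Hence, $0$ is the only zero.

If $\lambda\ge\lambda_0$, then $x-tF(x)=z$ with $t=1/\lambda\le1/\lambda_0$. For every $t\ge0$, the map $\id-tF$ is a diffeomorphism of $\R^2$. By the implicit function theorem, the unique solution $x$ depends continuously on $(t,z)$ in the compact set $[0,1/\lambda_0]\times\B_R$. It follows that $Z_R(F)$ is bounded.\qed

\end{document}
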